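\documentclass{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dC}{\mathbb{C}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dI}{\mathbb{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sample-Optimal Incoherent Process Tomography:\\
A Short Proof by Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

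\begin{document}
\maketitle

\begin{abstract}
Why does a learner without quantum memory need $\din^3\dout^3/\eps^2$ uses of a
channel to learn it within $\eps$ in diamond norm? We derive this lower bound of
Oufkir (2023) from one integration by parts on the unitary group and the
Cauchy--Schwarz inequality. The proof involves no packing, no entropy, no
concentration of measure and no random matrix estimate. It covers adaptive
ancilla-assisted strategies, every $\dout\ge2$ and every $\eps\le1/16$. We also
give a short proof of the matching non-adaptive ancilla-free upper bound, with no
logarithmic factor.
\end{abstract}

In quantum process tomography, a learner probes an unknown channel
$\cN:\dC^{\din\times\din}\to\dC^{\dout\times\dout}$ and has to describe a channel
$\tilde\cN$ that is $\eps$-close to it in diamond distance. The learner is
\emph{incoherent} if it measures after each use of $\cN$ and keeps only the
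outcome. Oufkir \cite{Ouf23} showed that the complexity of non-adaptive incoherent
learners is $\tilde\Theta(\din^3\dout^3/\eps^2)$. More precisely,
$\Omega(\din^3\dout^3/\eps^2)$ uses are needed when $\eps\le1/16$ and $\dout\ge4$,
even with an ancilla, and $\cO(\din^3\dout^3\log(\din\dout)/\eps^2)$ uses suffice
without one. Bravo-Prieto, Gong and Mele \cite{BGM26} later extended the lower
bound to adaptive learners and removed the logarithm. This note gives a short proof
of Oufkir's theorem that includes both improvements.

\textbf{Contribution} The rates are known, and our contribution is the proof of the
lower bound (Theorem~\ref{thm:lb}). We place a Haar random $n\times n$ unitary $U$,
with $n\approx\din\dout/2$, in the off-diagonal block of a Choi state. A correct
learner yields a unitary $W$ whose expected overlap
$\dE\operatorname{Re}\tr(W^\dagger U)$ is at least $n/6$. Integration by parts
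shows that after $N$ measurements this overlap is at most $16\eps\sqrt{N/n}$.
Hence $N=\Omega(n^3/\eps^2)$. The unitary group is what keeps the argument short.
All singular values of $U$ equal $1$, so there is no exceptional event to remove
and no norm to estimate. The Haar measure is invariant, so the integration by parts
has neither a boundary term nor a term from the density of the prior.

For the upper bound (Theorem~\ref{thm:ub}) we claim no new method. We arrange the
known analysis so that concentration is applied to an average of rank-one
projectors, before the linear inversion. The variance bound then takes one line.

\textbf{Related work} The earlier lower bounds follow four routes.
\begin{itemize}
\item The proof in \cite{Ouf23} also perturbs the Choi state by a Haar unitary. It
builds an exponentially large packing by concentration of measure, applies Fano's
inequality, and bounds the mutual information by Haar moment computations.
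\item The proof in \cite{BGM26} follows the posterior anti-concentration method of
\cite{CHL+23}. It needs a truncated Gaussian prior, a tail bound for the operator
norm, and volume estimates for Schatten balls. Our off-diagonal block form of the
Choi state is the one used there.
\item Chen and Oufkir \cite{CO26} bound the Fisher information, pass to mutual
information by a logarithmic Sobolev inequality, and conclude by Fano's inequality
with a small-ball estimate. See \cite{KLMR26} for this route in state tomography.
\item For states, Nayak and Zhou \cite{NZ26} insert a Fisher information bound into
the van Trees inequality. They construct a smoothly truncated Gaussian prior,
estimate its own Fisher information, and amplify the learner's success probability.
\end{itemize}
The last route is the closest to ours, and we need none of these three auxiliary
steps. The papers \cite{CO26,KLMR26,NZ26} also treat low rank or joint measurements
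on several copies, which we do not.

The ingredients of our argument have precedents. Bounds on the trace of the
single-copy Fisher information go back to Gill and Massar \cite{GM00}, and
Lemma~\ref{lem:score} is a simple instance of the bounds for adaptive transcripts
in \cite{CO26,KLMR26,NZ26}. Integration by parts followed by Cauchy--Schwarz is the
usual proof of the van Trees inequality \cite{GL95}, and a similar step underlies
the score attack in differential privacy \cite{CWZ23}. Wahl \cite{Wah20} proved a
van Trees inequality with a Haar prior for equivariant models, and applied it to
principal component analysis. In the upper bound, the estimator is of the projected
least-squares type of \cite{SKKG22}, and the use of a net to avoid the logarithm
comes from \cite{GKKT20,BGM26}.

\section{Preliminaries}

We write $D=\din\dout$ and $\|\cdot\|_p$ for the Schatten norms. Complex matrices
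form a real Euclidean space with inner product
$\ip{X}{Y}=\operatorname{Re}\tr(X^\dagger Y)$ and norm $\|\cdot\|_2$.

Let $\ket\Psi=\din^{-1/2}\sum_i\ket{ii}$. The Choi state of a channel $\cN$ is
$\cJ_\cN=(\id\otimes\cN)(\proj\Psi)$. The map $\cN\mapsto\cJ_\cN$ is the
restriction of a linear isomorphism, and it sends the channels onto the matrices
$\cJ\succcurlyeq0$ with $\tr_2\cJ=\dI/\din$ \cite[Ch.~2]{Wat18}. The diamond
distance is
\[
d_\diamond(\cN,\cM)=\max_\rho\|(\id\otimes(\cN-\cM))(\rho)\|_1,
\]
where $\rho$ ranges over the states on $\dC^{\din}\otimes\dC^{\din}$. The choice
$\rho=\proj\Psi$ shows that $d_\diamond(\cN,\cM)\ge\|\cJ_\cN-\cJ_\cM\|_1$. An
algorithm \emph{learns with precision $\eps$} if, for every channel $\cN$, its
output satisfies $d_\diamond(\cN,\tilde\cN)\le\eps$ with probability at least
$2/3$.

\paragraph{Ancilla-free strategies} In each round $t=1,\dots,N$ the learner picks a
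state $\rho_t$ on $\dC^{\din}$ and a POVM $\{M^t_x\}_x$ on $\dC^{\dout}$. The
outcome $x_t$ occurs with probability $\tr(M^t_{x_t}\cN(\rho_t))$. As in
\cite{Ouf23}, a POVM has finitely many outcomes.

\paragraph{Ancilla-assisted strategies} The state and the POVM may also act on an
auxiliary system of any finite dimension. The probability of $x_t$ is then
$\tr(M^t_{x_t}(\id\otimes\cN)(\rho_t))$.

\medskip
Both kinds of strategy may be randomized. A strategy is \emph{adaptive} if its
choices in round $t$ may depend on $x_{<t}=(x_1,\dots,x_{t-1})$. We call
$x=(x_1,\dots,x_N)$ the \emph{transcript}.

\section{Lower bound}

We prove the bound for adaptive ancilla-assisted strategies, which include all the
others.

\begin{theorem}\label{thm:lb}
Let $0<\eps\le1/16$, $\din\ge1$ and $\dout\ge2$. An adaptive ancilla-assisted
algorithm that learns with precision $\eps$ from $N$ incoherent measurements has
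\[
N\ge\frac{\din^3\dout^3}{(500\,\eps)^2}.
\]
\end{theorem}

\begin{proof}
Put $k=\lfloor\dout/2\rfloor$ and $n=k\din\ge D/3$. We use only the first $2k$
output coordinates, and identify $\dC^{\din}\otimes(\dC^k\oplus\dC^k)$ with
$\dC^n\oplus\dC^n$. For $Z\in\dC^{n\times n}$ with $\|Z\|_\infty\le1$, let
\[
\cJ_Z=\frac1{2n}\begin{pmatrix}\dI&Z\\Z^\dagger&\dI\end{pmatrix}\succcurlyeq0 .
\]
The partial trace over the output involves only the diagonal blocks, so
$\tr_2\cJ_Z=\dI/\din$. Thus $\cJ_Z$ is the Choi state of a channel $\cN_Z$, and
\begin{equation}\label{eq:dist}
d_\diamond(\cN_Z,\cN_{Z'})\ge\|\cJ_Z-\cJ_{Z'}\|_1=\frac1n\|Z-Z'\|_1 .
\end{equation}

Let $\delta=8\eps\le1/2$, and run the algorithm on $\cN_{\delta U}$, where $U$ is a
Haar random $n\times n$ unitary. By averaging, we can fix the internal randomness
of the algorithm so that it still succeeds with probability at least $2/3$ over
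$(U,x)$. There are now finitely many transcripts $x$, and each determines the
output $\tilde\cN$. Let $p_U(x)$ be the probability of $x$ given $U$, and let
$W=W_x$ be a unitary that minimizes $d_\diamond(\tilde\cN,\cN_{\delta W})$.
Expectations are over $(U,x)$.

\begin{lemma}\label{lem:overlap}
We have $\dE\ip WU\ge n/6$.
\end{lemma}

\begin{proof}
When the algorithm succeeds, the choice of $W$ and the triangle inequality give
$d_\diamond(\cN_{\delta U},\cN_{\delta W})\le2\eps$. Then
$\|U-W\|_1\le2\eps n/\delta=n/4$ by \eqref{eq:dist}, so
\[
\ip WU=n-\ip{U-W}U\ge n-\|U-W\|_1\ge3n/4 .
\]
In every case $\ip WU\ge-n$. Hence
$\dE\ip WU\ge\frac23\cdot\frac{3n}4-\frac13\cdot n=\frac n6$.
\end{proof}

To bound the overlap from above, we differentiate along the group. Let $E_{jl}$ be
the $n\times n$ matrix units, and let $A_1,\dots,A_{n^2}$ be the orthonormal
skew-Hermitian matrices
\[
\mathrm iE_{jj}\quad(1\le j\le n),\qquad
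\frac{E_{jl}-E_{lj}}{\sqrt2},\quad\frac{\mathrm i(E_{jl}+E_{lj})}{\sqrt2}
\quad(1\le j<l\le n).
\]
The first kind squares to $-E_{jj}$, and the other two square to
$-(E_{jj}+E_{ll})/2$. For unitary $U$ the matrices $A_aU$ are again orthonormal, so
Bessel's inequality applies to them. We obtain
\begin{equation}\label{eq:basis}
\sum_aA_a^2=-n\dI
\qquad\text{and}\qquad
\sum_a\ip Y{A_aU}^2\le\|Y\|_2^2\quad\text{for all }Y\in\dC^{n\times n}.
\end{equation}
For a smooth function $f$ on the unitary group, set
$\partial_af(U)=\frac{d}{ds}f(e^{sA_a}U)\big|_{s=0}$. We discard the outcomes and
transcripts that have probability zero for every $U$.

\begin{lemma}\label{lem:score}
Each function $U\mapsto p_U(x)$ is smooth and positive, and the scores
$S_a=\partial_a\log p_U(x)$ satisfy $\dE\sum_aS_a^2\le4\delta^2N$.
\end{lemma}

\begin{proof}
Fix $x_{<t}$ and $x_t$. Under the channel $\cN_Z$, the probability of observing
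$x_t$ after $x_{<t}$ is a real affine function of $Z$. Write it as $q+\ip YZ$. It
is non-negative whenever $\|Z\|_\infty\le1$. The choices $Z=-Y/\|Y\|_2$ (or $Z=0$
if $Y=0$) and $Z=U$ give
\[
\|Y\|_2\le q\qquad\text{and}\qquad\ip YU\ge-q .
\]
If $q=0$ then $Y=0$, and the outcome has been discarded. Otherwise its conditional
probability under $\cN_{\delta U}$ is $p_t=q+\delta\ip YU\ge q/2>0$. So
$p_U(x)=\prod_tp_t$ is smooth and positive, and by \eqref{eq:basis},
\[
\sum_a(\partial_a\log p_t)^2=\frac{\delta^2}{p_t^2}\sum_a\ip Y{A_aU}^2
\le\frac{\delta^2q^2}{(q/2)^2}=4\delta^2 .
\]
Now $S_a=\sum_t\partial_a\log p_t$. Given $U$ and $x_{<t}$, the terms before the
$t$-th are fixed, and the $t$-th has mean $\sum_{x_t}\partial_ap_t=\partial_a1=0$.
The cross terms in $\dE S_a^2$ therefore vanish, and
\[
\dE\sum_aS_a^2=\sum_{t=1}^N\dE\sum_a(\partial_a\log p_t)^2\le4\delta^2N.\qedhere
\]
\end{proof}

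We now integrate by parts. By invariance of the Haar measure,
$\int f(e^{sA_a}U)\,dU$ does not depend on $s$. Since the group is compact, we may
differentiate under the integral, so $\int\partial_af(U)\,dU=0$ for every smooth
$f$. For $f(U)=\sum_xp_U(x)\ip{W_x}{A_aU}$, the product rule turns this into
\[
\dE\big[S_a\ip W{A_aU}\big]+\dE\ip W{A_a^2U}=0 .
\]
Sum over $a$, and use $\sum_aA_a^2=-n\dI$ and the Cauchy--Schwarz inequality:
\[
n\,\dE\ip WU=\dE\sum_aS_a\ip W{A_aU}
\le\Big(\dE\sum_aS_a^2\Big)^{1/2}\Big(\dE\sum_a\ip W{A_aU}^2\Big)^{1/2}.
\]
The left side is at least $n^2/6$ by Lemma~\ref{lem:overlap}. On the right, the
first factor is at most $16\eps\sqrt N$ by Lemma~\ref{lem:score}. The second is at
most $\sqrt n$ by \eqref{eq:basis}, because $\|W\|_2^2=n$. Therefore
\[
N\ge\frac{n^3}{(96\,\eps)^2}\ge\frac{D^3}{27\,(96\,\eps)^2}
\ge\frac{D^3}{(500\,\eps)^2}.\qedhere
\]
\end{proof}

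\section{Upper bound}

As in \cite{Ouf23}, it is enough to estimate the Choi state in operator norm. We
prove the inequality used there, to keep this note self-contained.

\begin{lemma}\label{lem:diamond}
Any two channels satisfy $d_\diamond(\cN,\cM)\le D\,\|\cJ_\cN-\cJ_\cM\|_\infty$.
\end{lemma}

\begin{proof}
By convexity, the maximum defining $d_\diamond$ is attained at a pure state. Write
its vector as $(B\otimes\dI)\ket\Psi$, so that $\|B\|_2^2=\din$. With
$\Delta=\cJ_\cN-\cJ_\cM$, H\"older's inequality gives
\[
d_\diamond(\cN,\cM)=\|(B\otimes\dI_{\dout})\Delta(B^\dagger\otimes\dI_{\dout})\|_1
\le\|B\otimes\dI_{\dout}\|_2^2\,\|\Delta\|_\infty=D\|\Delta\|_\infty.\qedhere
\]
\end{proof}

Since diamond distances are at most $2$, only $\eps\le2$ is of interest.

\begin{theorem}\label{thm:ub}
Let $0<\eps\le2$. Algorithm~\ref{alg} is non-adaptive and ancilla-free, and it
learns with precision $\eps$ from $N=\lceil10^6\din^3\dout^3/\eps^2\rceil$
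incoherent measurements.
\end{theorem}

The algorithm uses the linear map $L=L_{\din}\otimes L_{\dout}$, where
$L_d(X)=(d+1)X-\tr(X)\dI$ for $X\in\dC^{d\times d}$.

\begin{algorithm}[ht]
\caption{Random pure inputs, random bases and linear inversion.}\label{alg}
\begin{algorithmic}
\For{$t=1,\dots,N$}
\State Draw a uniformly random rank-one projector $P_t$ on $\dC^{\din}$.
\State Measure $\cN(P_t^T)$ in an independent Haar random orthonormal basis.
\State Let $Q_t$ project onto the observed basis vector, and set
$R_t=P_t\otimes Q_t$.
\EndFor
\State Set $\bar R=\frac1N\sum_tR_t$.
\State \Return a channel $\tilde\cN$ that minimizes
$\|\cJ_{\tilde\cN}-L(\bar R)\|_\infty$.
\end{algorithmic}
\end{algorithm}

\paragraph{Correctness} We use three textbook facts.
\begin{enumerate}
\item[(a)] A uniformly random rank-one projector $P$ on $\dC^d$ satisfies
$\dE P^{\otimes m}=\Pi_m/\binom{d+m-1}m$, where $\Pi_m$ projects onto the symmetric
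subspace \cite[Ch.~7]{Wat18}. The cases $m=2$ and $m=3$ give
\[
d\,\dE[\tr(XP)P]=\frac{X+\tr(X)\dI}{d+1}=L_d^{-1}(X)
\qquad\text{and}\qquad\|\dE P^{\otimes3}\|_\infty\le\frac6{d^3}.
\]
\item[(b)] (Bernstein's inequality.) Let $\xi\in[0,1]$ be a random variable with
$\dE\xi^2\le v$. The mean of $N$ independent copies of $\xi$ differs from $\dE\xi$
by more than $s>0$ with probability at most
$2\exp\big(-Ns^2/(2v+2s/3)\big)$ \cite[Sec.~2.8]{Ver18}.
\item[(c)] There is a set $\Gamma$ of at most $9^{2D}$ unit vectors of $\dC^D$ (a
$1/4$-net) such that $\|H\|_\infty\le2\max_{\phi\in\Gamma}|\bra\phi H\ket\phi|$ for
every Hermitian $H$ \cite[Secs.~4.2 and 4.4]{Ver18}.
\end{enumerate}
The $R_t$ are independent copies of a random rank-one projector $R=P\otimes Q$. We
need only its first two moments.

\begin{lemma}\label{lem:moments}
We have $L(\dE R)=\cJ_\cN$, and $\dE\bra\phi R\ket\phi^2\le36/D^2$ for every unit
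vector $\phi$.
\end{lemma}

\begin{proof}
Let $\dE_0$ denote expectation when $P$ and $Q$ are independent and uniform. Each
of the $\dout$ vectors of a Haar random basis is uniform, and the one with
projector $Q$ is observed with probability $\tr(Q\cN(P^T))=\din\tr(\cJ_\cN R)$.
Hence, for every continuous $f$,
\[
\dE f(R)=D\,\dE_0[\tr(\cJ_\cN R)f(R)].
\]
By (a), the identity $D\,\dE_0[\tr(XR)R]=L^{-1}(X)$ holds for $X=X_1\otimes X_2$,
and so for all $X$ by linearity. Taking $X=\cJ_\cN$ proves the first claim. Up to
the order of the tensor factors, $\dE_0R^{\otimes3}$ equals
$\dE_0P^{\otimes3}\otimes\dE_0Q^{\otimes3}$, so (a) also gives
\[
\dE\bra\phi R\ket\phi^2
=D\tr\big[(\cJ_\cN\otimes\proj\phi\otimes\proj\phi)\,\dE_0R^{\otimes3}\big]
\le D\,\|\dE_0R^{\otimes3}\|_\infty\le\frac{36}{D^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Apply (b) to $\xi=\bra\phi R\ket\phi$ with $v=36/D^2$ and $s=\eps/(36D^2)$, noting
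that $2v+2s/3\le73/D^2$. By (c) and a union bound over $\phi\in\Gamma$, we have
$\|\bar R-\dE R\|_\infty\le2s$ except with probability at most
\[
2\cdot9^{2D}\exp\Big(-\frac{N\eps^2}{73\cdot36^2D^2}\Big)
\le2\cdot81^De^{-10D}<\frac13 .
\]
A partial trace over $\dC^d$ is a sum of $d$ diagonal blocks. Applying $L_d$ to one
tensor factor therefore multiplies the operator norm by at most $(d+1)+d\le3d$, and
applying $L$ multiplies it by at most $9D$. Outside the exceptional event,
Lemma~\ref{lem:diamond}, the choice of $\tilde\cN$ and Lemma~\ref{lem:moments} give
\[
d_\diamond(\tilde\cN,\cN)\le2D\,\|L(\bar R)-\cJ_\cN\|_\infty
=2D\,\|L(\bar R-\dE R)\|_\infty\le2D\cdot9D\cdot2s=\eps.\qedhere
\]
\end{proof}

\section{Conclusion and open questions}

Theorems~\ref{thm:lb} and~\ref{thm:ub} show that incoherent process tomography has
complexity $\Theta(\din^3\dout^3/\eps^2)$ for all $\dout\ge2$ and $\eps\le1/16$,
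with or without adaptivity and ancillas. For $\din=1$, Section~2 is also a complete
proof of the adaptive $\Omega(d^3/\eps^2)$ bound for state tomography of
\cite{CHL+23}. Two questions seem natural. Does integration by parts over Haar
random isometries give an equally short proof of the rank-dependent bound of
\cite{CO26}, for all admissible ranks? And what is the sharp form of
Lemma~\ref{lem:score} when the learner may use the channel several times coherently
before each measurement?

\end{document}
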